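\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{mytheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{mydefinition}{Definition}
\newtheorem{myproof}{Proof}

\title{A Short Proof of the Guarantees for Reachability Analysis of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruan, Huang and Kwiatkowska bound the outputs of a deep neural network (DNN) by nested Lipschitz optimisation. Their main result is that this method converges to the global optimum, with an error that grows only additively over the input dimensions. We give a short proof that treats all dimensions at once. The error bound is a telescoping sum along one branch of the tree of samples, and it uses the Lipschitz condition once. Termination uses no property of the objective. Neither the exact optima of the subproblems nor the errors made in solving them enter the argument. The proof applies to every order of processing the subproblems, so it covers the recursive and the adaptive scheme together, and it bounds the number of network evaluations.
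\end{abstract}

\section{Introduction}

Several questions about the safety of a DNN ask for the least and greatest values that a function of its outputs takes over a box of inputs. Ruan, Huang and Kwiatkowska~\cite{RHK} compute these values by applying the method of Piyavskii and Shubert~\cite{Piy,Shu} to one coordinate at a time. Each evaluation for one coordinate is itself an optimisation over the remaining ones. Their main theorem, the guarantee of~\cite[Section~5]{RHK}, says that the lower and upper bounds converge to the optimum, and that the errors of the levels at worst add up.

The difficulty lies in the nesting. An outer search sees only approximate optima of the inner searches. These values need not satisfy the Lipschitz condition, and in the adaptive scheme they keep changing during the run. The existing argument is an induction on the dimension, which compares the approximate values with the exact ones.

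We show that this comparison can be dropped. The stopping test of a subproblem is an inequality between numbers that the algorithm has stored. Along a suitable branch these inequalities telescope, and only two true values of the objective survive. The complete argument is the three short proofs in Section~\ref{sec:conv}, which rely on no earlier result. The sections after it match the statement with~\cite{RHK}, correct some side claims made there, and treat its secondary result on NP-completeness.

\section{Related Works}

\noindent{\bf Lipschitz Optimisation }
The one-dimensional method is due to Piyavskii~\cite{Piy} and Shubert~\cite{Shu}, and Hansen, Jaumard and Lu~\cite{HJL91} bounded its number of iterations. The simplest analysis known to us is that of Bouttier, Cesari, Ducoffe and Gerchinovitz~\cite{BCDG}. They study the non-nested method in any dimension and allow perturbed evaluations. Our termination proof uses the idea, found in~\cite[Section~3.1]{BCDG}, that samples stay more than $\epsilon/K$ apart until accuracy $\epsilon$ is certified.

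\medskip
\noindent{\bf Nested Optimisation }
The adaptive nested scheme comes from Gergel, Grishagin and Gergel~\cite{GGG}, and conditions for its convergence are studied in~\cite{GIS}. The inductive argument of~\cite{RHK} is reused for control systems in~\cite{ZRX}. Our contribution is the telescoping argument that replaces this induction, together with the observation that separation holds in every subproblem whatever values it is given.

\medskip
\noindent{\bf Complexity of Verification }
S\"alzer and Lange~\cite{SL} pointed out flaws in the early proofs of NP-completeness, including that of~\cite{RHK}, and gave a correct proof for piecewise linear networks. Froese, Grillo and Skutella~\cite{FGS} derive hardness from cut problems. Bournez, Cohen and Wurm~\cite{BCW} treat smooth activations through a promise problem.

\section{Problem Formulation}

Let $f$ be a feed-forward network, let $o$ be a Lipschitz real function of its outputs, and put $w=o\circ f$. The inputs range over a box $X=\prod_{k=1}^n[a_k,b_k]$ with $a_k<b_k$.

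\begin{mydefinition}[Lipschitz Constant]
A number $K>0$ is a \emph{Lipschitz constant} of $w$ if
\begin{equation}\label{eq:lip}
|w(x)-w(y)|\le K\sum_{k=1}^n|x_k-y_k|\qquad\text{for all }x,y\in X.
\end{equation}
\end{mydefinition}

A constant for any $\ell_q$ norm, $1\le q\le\infty$, satisfies~\eqref{eq:lip}, and the best constant is allowed. Such a $K$ exists for the usual networks. Affine, ReLU and max pooling layers are continuous with finitely many affine pieces, while sigmoid, tanh and softmax have partial derivatives bounded by $1$ in absolute value. From now on, $w$ is any function satisfying~\eqref{eq:lip}.

\begin{mydefinition}[Reachability]
Given $\epsilon>0$, the \emph{reachability problem} is to enclose each of $\min_X w$ and $\max_X w$ in an interval of length at most $\epsilon$.
\end{mydefinition}

By continuity, $w$ attains exactly the values between these two numbers. Since we may replace $w$ by $-w$, it is enough to treat $w^*=\min_X w$.

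\section{Reachability with Guarantees}

\subsection{One-dimensional Case}

The algorithm starts from the two ends of the domain. Suppose that consecutive trial points $s<t$ carry values $A$ and $B$. The \emph{characteristic} $z$ and the \emph{split point} $r$ of the interval $[s,t]$ are
\[
z=\frac{A+B}{2}-\frac{K(t-s)}{2},\qquad r=\frac{s+t}{2}-\frac{B-A}{2K}.
\]
Each iteration evaluates the split point of an interval of least characteristic. The search stops when the best value found exceeds the least characteristic by at most the tolerance. We need two identities, which hold for arbitrary real $A$, $B$ and $x$:
\begin{gather}
\bigl(A-K(x-s)\bigr)+\bigl(B-K(t-x)\bigr)=2z,\label{eq:avg}\\
K(r-s)=A-z,\qquad K(t-r)=B-z.\label{eq:split}
\end{gather}

\subsection{Multi-dimensional Case}

The state of the nested algorithm is the finite set $\mathcal Y\subseteq X$ of points evaluated so far, called \emph{samples}. A \emph{prefix} is an initial segment $p=(y_1,\dots,y_j)$ of a sample, where $0\le j\le n$. We write $ps$ for $p$ followed by $s$. The prefixes form a tree, and the value passed back to $p$ is
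\[
v(p)=\min\{w(y): y\in\mathcal Y\text{ begins with }p\}.
\]
Thus $v(ps)\ge v(p)$, a sample $y$ has $v(y)=w(y)$, and $u=v(\emptyset)$ is the best value found.

\begin{mydefinition}[Subproblems and Gaps]
For $1\le k\le n$, a prefix $p$ of length $k-1$ is a \emph{subproblem of level $k$}. Its \emph{trial points} are the numbers $s$ such that $ps$ is a prefix. Consecutive trial points $s<t$ form an \emph{interval} of $p$, with values $A=v(ps)$ and $B=v(pt)$. The \emph{gap} of this interval is $v(p)-z$. We write $g_k$ for the largest gap at level $k$.
\end{mydefinition}

\begin{mydefinition}[Nested Optimisation]\label{def:run}
A \emph{run} with tolerances $\epsilon_1,\dots,\epsilon_n\ge0$ starts with the corners of $X$ as samples. While some subproblem $p$, of some level $k$, has an interval with gap greater than $\epsilon_k$, the run chooses any such interval and \emph{splits} it. That is, it adds the samples $(p,r,c)$, where $r$ is the split point and $c$ ranges over $\prod_{j>k}\{a_j,b_j\}$.
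\end{mydefinition}

By~\eqref{eq:split}, and because $A,B\ge v(p)$, every split satisfies
\begin{equation}\label{eq:sep}
K\min\{r-s,\;t-r\}\ \ge\ v(p)-z\ >\ \epsilon_k .
\end{equation}
In particular $s<r<t$. A subproblem of level $k$ is created with the single interval $[a_k,b_k]$ and gains trial points only through its own splits. Its intervals therefore always cover $[a_k,b_k]$.

\subsection{Convergence Analysis}\label{sec:conv}

\begin{mytheorem}\label{thm:main}
Let $w$ satisfy~\eqref{eq:lip}.
\begin{enumerate}
\item[(a)] At every stage of every run, $\;u-\sum_k g_k\le w^*\le u$.
\item[(b)] Every run with positive tolerances stops, having taken at most
\[
\prod_{k=1}^n\Bigl(1+\bigl\lceil K(b_k-a_k)/\epsilon_k\bigr\rceil\Bigr)
\]
samples. When it stops, $\;u-\sum_k\epsilon_k\le w^*\le u$.
\item[(c)] Let a run with zero tolerances always split an interval of largest gap. After $i$ splits, let $u_i$ be the best value and $l_i$ the greatest lower bound obtained so far from (a). Keep both constant if the run stops. Then $l_i$ is non-decreasing, $u_i$ is non-increasing, and
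\[
\lim_{i\to\infty}l_i=w^*,\qquad\lim_{i\to\infty}(u_i-l_i)=0.
\]
\end{enumerate}
\end{mytheorem}

\begin{myproof}[Error Bound]\label{pf:a}
Since $u$ is a value of $w$, we have $w^*\le u$. Fix $x\in X$ and descend the tree from $p_0=\emptyset$. Given $p_{k-1}$, take an interval of it that contains $x_k$. One of the two terms on the left of~\eqref{eq:avg} is at least $z$. So the interval has an endpoint $y_k$ such that $p_k=p_{k-1}y_k$ satisfies
\begin{equation}\label{eq:step}
v(p_k)-K|x_k-y_k|\ \ge\ z\ \ge\ v(p_{k-1})-g_k .
\end{equation}
The descent ends at a sample $y=p_n$. Applying~\eqref{eq:lip} and summing~\eqref{eq:step} over $k$ gives
\[
w(x)\ \ge\ w(y)-K\sum_k|x_k-y_k|\ \ge\ u-\sum_k g_k .
\]
This proves (a).\qed
\end{myproof}

\begin{myproof}[Termination]\label{pf:b}
By~\eqref{eq:sep}, every interval produced by splitting an interval of level $k$ is longer than $\epsilon_k/K$. A subproblem of that level thus has at most $\lceil K(b_k-a_k)/\epsilon_k\rceil$ intervals, and one more trial point than intervals. Multiplying over the levels bounds $|\mathcal Y|$. Each split enlarges $\mathcal Y$, so the run stops. At that moment $g_k\le\epsilon_k$ for all $k$, and (a) gives (b).\qed
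\end{myproof}

\begin{myproof}[Convergence]
The sequences are monotone by definition, and $l_i\le w^*\le u_i$ by (a). Let $\epsilon>0$. As long as some gap exceeds $\epsilon$, the run is also a run with all tolerances equal to $\epsilon$. By (b), it reaches a stage at which no gap exceeds $\epsilon$. From that stage on, $u_i-l_i\le n\epsilon$. This proves (c).\qed
\end{myproof}

Taking $\epsilon_k=\epsilon/n$ in (b), for $w$ and for $-w$, solves the reachability problem.

\subsection{The Guarantees in Their Original Form}

\noindent{\bf One Dimension }
For $n=1$, largest gap means least characteristic, so the run in (c) is the algorithm of~\cite[Section~5.1]{RHK}. The lower bound used there is the current least characteristic $z=u-g_1$. By~\eqref{eq:split}, a split replaces $z$ with two copies of $(z+w(r))/2$, and $w(r)\ge w^*\ge z$ by (a). Hence this bound never decreases, and it equals our $l_i$. The limits in (c) are then the two convergence conditions of~\cite{RHK}. (The strict increase also asserted there fails, because the two copies tie.)

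\medskip
\noindent{\bf The Recursive Scheme }
Here a subproblem $p$ of level $k$ runs the one-dimensional algorithm with tolerance $\epsilon_k$, solves each $ps$ recursively when it needs that value, and returns $v(p)$. This is a run in the sense of Definition~\ref{def:run}. Each of its splits has gap greater than $\epsilon_k$, and a subproblem that has returned receives no further samples, so its gaps stay within tolerance. Sampling corners at once only brings forward evaluations that the recursion makes anyway.

Let $l=u-g_1$ be the final least characteristic of the outer search. Put $\epsilon_x=\epsilon_1$ and $\epsilon_{\mathbf y}=\epsilon_2+\dots+\epsilon_n$. Part (a) gives
\[
l-\epsilon_{\mathbf y}\ \le\ w^*\ \le\ u\ \le\ l+\epsilon_x .
\]
This implies all the bounds of~\cite[Section~5.2.1]{RHK}, namely
\begin{equation}\label{eq:orig}
l-\epsilon_{\mathbf y}\le w^*\le u+\epsilon_{\mathbf y},\qquad
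\max\{w^*-l,\;u-w^*\}\le\epsilon_x+\epsilon_{\mathbf y}.
\end{equation}
In particular, $l$ and $u$ tend to $w^*$ as the tolerances tend to zero.

\medskip
\noindent{\bf The Adaptive Scheme }
This scheme uses a numerical measure to choose among all active subproblems, that is, those which currently fail their stopping test. Its guarantee is asserted without proof in~\cite{RHK}. Part (b) proves it for every measure.

\medskip
\noindent{\bf Other Inner Solvers }
Suppose that the outer search obtains $\phi(x_1)=\min_{x_2,\dots,x_n}w(x)$ from any solver with error at most $\epsilon_{\mathbf y}$. As a minimum of $K$-Lipschitz functions, $\phi$ is $K$-Lipschitz, and we apply the proofs to it with $n=1$. The count in Proof~\ref{pf:b} holds for arbitrary values. Proof~\ref{pf:a} identifies a stored value with a true one just once for each bound, so each bound loses $\epsilon_{\mathbf y}$. This gives~\eqref{eq:orig} again. For an exact solver, (c) applied to $\phi$ gives the two limits for the outer search in every dimension.

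\subsection{Choosing the Lipschitz Constant}

The following remarks are not needed for Theorem~\ref{thm:main}. They show how far it extends.

\medskip
\noindent{\bf Estimated Constants }
It is claimed in~\cite[Section~5.1.2]{RHK} that $K$ may be replaced by $\eta>1$ times the largest slope observed. This is false, as was already known~\cite{HJL92}. Take a Lipschitz function on $[0,1]$ that equals $x$ outside $(1-1/\eta,1)$ and dips to $-1$ inside. While all samples miss the dip, the estimate is $K=\eta$ and the leftmost interval has $z<0$. So the interval chosen has $z<0$, and~\eqref{eq:split} gives $\eta(t-r)>t$, whence $r<1-1/\eta$. The dip is never sampled.

\medskip
\noindent{\bf Constants for the Maximum Norm }
Suppose that $|w(x)-w(y)|\le K\max_k|x_k-y_k|$, and let $z_{\min}$ be the least characteristic over all levels. Since $w(y)\ge v(p_k)$, the first inequality of~\eqref{eq:step} gives $w(y)-K|x_k-y_k|\ge z_{\min}$ for every $k$. Hence $w^*\ge z_{\min}$. An interval attaining $z_{\min}$ has gap at least $u-z_{\min}$, so
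\[
u-w^*\ \le\ u-z_{\min}\ \le\ \max_k g_k ,
\]
and the errors do not accumulate at all. Moreover, a run with zero tolerances that splits by least characteristic is a run with tolerances $\epsilon$ for as long as $u-z_{\min}>\epsilon$. So (c) also holds for this rule, with the lower bound $z_{\min}$.

Under~\eqref{eq:lip} alone, that rule needs positive tolerances. Take $K=4$ and
\[
w=3\min\{x_1,\ |x_1-5|+|x_2-6|-1\}\quad\text{on }[0,8]\times[0,12].
\]
Then $w=3x_1$ at the corners and wherever $x_1\le2$. By induction, every sample is such a point. Indeed, the subproblem $(0)$ always has an interval with $z<0$ and positive gap, so only intervals with $z<0$ are split. The single interval of the subproblem $(8)$ has $z=0$. At level $1$, \eqref{eq:split} gives $4(t-r)>3t$, so $r<2$. Thus $u$ remains $0$, although $w(5,6)=-3$.

\section{Proof of NP-completeness}

For completeness we include the secondary result of~\cite{RHK}. The arguments in this section are standard (compare~\cite{FGS,BCW}), and we claim no novelty for them.

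No decision problem is defined in~\cite{RHK}, so we use the one that matches its error tolerance. An instance consists of $f$ and $o$ with $X=[0,1]^n$, a valid rational constant $K$, and rationals $\theta$ and $\epsilon>0$, all in binary. We assume that $w$ can be evaluated at rational points to $j$ binary places in time polynomial in $j$ and in the sizes of the instance and the point. This holds, for example, for rational ReLU networks with a rational linear $o$.

\begin{mytheorem}
Distinguishing $\max_X w\ge\theta$ from $\max_X w\le\theta-\epsilon$ is an NP-complete promise problem.
\end{mytheorem}

\subsection{Upper Bound}

Take the least integer $j\ge0$ with $Kn2^{-j}\le\epsilon/4$. Guess a point of $X$ whose coordinates are multiples of $2^{-j}$, evaluate $w$ there to within $\epsilon/4$, and accept if the result is at least $\theta-\epsilon/2$. In the first case, a rounded maximiser is accepted, by~\eqref{eq:lip}. In the second, every result is at most $\theta-3\epsilon/4$.

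\subsection{Lower Bound}

Given a simple graph on $\{1,\dots,n\}$ and an integer $\theta$, it is NP-complete to decide whether some cut has at least $\theta$ edges~\cite{GJS}. Give $f$ one output
\[
\mathrm{ReLU}(x_i-x_j)+\mathrm{ReLU}(x_j-x_i)=|x_i-x_j|
\]
for each edge $ij$, and let $o$ add the outputs. Then $w$ is convex, so it attains its maximum at a corner of $X$. At a corner it counts the edges of the corresponding cut. Taking $K=n$ and $\epsilon=1$ completes the reduction.\qed

\medskip
For rational ReLU networks with linear $o$, the exact question $\max_X w\ge\theta$ is NP-complete too. The same reduction applies, and for membership one guesses which neurons are active and solves a linear program~\cite{SL}.

\section{Comparison with Existing Proofs}

\noindent{\bf The Original Argument }
The proof in~\cite{RHK} treats monotonicity, the two limits and the inductive step separately, and it is incomplete. It infers $l_i\to w^*$ from the sequence being increasing and bounded by $w^*$, and it assumes that the samples become dense. Its inductive step also treats the exact and the perturbed search as if they had the same trial points.

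\medskip
\noindent{\bf The Shortest Known Repair }
The shortest correct route that we know from earlier work has four steps:
\begin{enumerate}
\item show that the exact optimum of each subproblem is a Lipschitz function of its prefix;
\item prove the one-dimensional certificate for perturbed evaluations, as in~\cite{BCDG};
\item prove separation of the trial points under those perturbations;
\item pass the errors outwards by induction on the dimension.
\end{enumerate}
Here steps 1, 2 and 4 are replaced by the sum of~\eqref{eq:step}, and step 3 is the single line~\eqref{eq:sep}. For $n=1$ with exact values, our argument is essentially the known one. The gain is that the nested theorem needs only one sum and one product more than that case.

\medskip
\noindent{\bf Scope }
The inductive route requires each inner search to be accurate before its value is used, so it does not reach the adaptive scheme. Our proof makes no such requirement, and it gives a valid bound whenever the search is interrupted.

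\section{Conclusion}

The guarantees of nested Lipschitz optimisation follow from two identities for a single interval. The first, summed along a branch, bounds the error. The second, applied at each split, bounds the size of the tree. Both hold for arbitrary stored values, which is why the accuracy of the inner searches and the order of processing play no part in the proof.

\begin{thebibliography}{99}

\bibitem{RHK} W.~Ruan, X.~Huang and M.~Kwiatkowska. Reachability analysis of deep neural networks with provable guarantees. IJCAI 2018. Long version: arXiv:1805.02242.

\bibitem{Piy} S.~A. Piyavskii. An algorithm for finding the absolute extremum of a function. \emph{USSR Comput. Math. Math. Phys.} 12(4):57--67, 1972.

\bibitem{Shu} B.~O. Shubert. A sequential method seeking the global maximum of a function. \emph{SIAM J. Numer. Anal.} 9(3):379--388, 1972.

\bibitem{HJL91} P.~Hansen, B.~Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Math. Oper. Res.} 16(2):334--350, 1991.

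\bibitem{BCDG} C.~Bouttier, T.~Cesari, M.~Ducoffe and S.~Gerchinovitz. Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.

\bibitem{GGG} V.~Gergel, V.~Grishagin and A.~Gergel. Adaptive nested optimization scheme for multidimensional global search. \emph{J. Global Optim.} 66:35--51, 2016.

\bibitem{GIS} V.~Grishagin, R.~Israfilov and Y.~Sergeyev. Convergence conditions and numerical comparison of global optimization methods based on dimensionality reduction schemes. \emph{Appl. Math. Comput.} 318:270--280, 2018.

\bibitem{ZRX} C.~Zhang, W.~Ruan and P.~Xu. Reachability analysis of neural network control systems. AAAI 2023. arXiv:2301.12100.

\bibitem{SL} M.~S\"alzer and M.~Lange. Reachability in simple neural networks. \emph{Fund. Inform.} 189(3--4):241--259, 2022.

\bibitem{FGS} V.~Froese, M.~Grillo and M.~Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805.

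\bibitem{BCW} O.~Bournez, J.~Cohen and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

\bibitem{HJL92} P.~Hansen, B.~Jaumard and S.-H. Lu. On using estimates of Lipschitz constants in global optimization. \emph{J. Optim. Theory Appl.} 75:195--200, 1992.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1(3):237--267, 1976.

\end{thebibliography}

\end{document}
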